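# The Price of Convexity in Least-square Multi-kernel Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

The multi-kernel regularization scheme learns at a fast rate when its kernels jointly have small covering numbers, but it is not convex. We determine what can be achieved instead with $L$ arbitrary convex penalties, fixed before sampling and tuned in any way. If the logarithm of the covering number grows like $\eta^{-s}$ with $s<2$, the best worst-case rate is $m^{-1/2}(\log 2L)^{-(2-s)/(2s)}$, up to logarithmic factors, until it meets the optimal rate $m^{-2/(2+s)}$. The lower bound holds even when an oracle selects the penalty and the regularization parameter. Thus polynomially many convex penalties cannot improve the exponent $1/2$, however small $s$ is, and the optimal rate requires essentially an exhaustive search. The proof constructs a martingale that stays near any large subset of a product space.

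**Short Title:** The Price of Convexity

**Keywords and Phrases:** learning theory, multi-kernel regularization, convex penalty, covering number, lower bound, product space.

**AMS Subject Classification Numbers:** 68T05, 62G08, 62J07.

## §1. Introduction

This paper studies least-square regularization with convex penalties that are chosen before the sample is drawn. We find the best learning rate of such algorithms as a function of the number of penalties they use.

Let $X$ be a compact metric space and $\rho$ a probability distribution on $X\times[-1,1]$, with marginal $\rho_X$ and regression function $f_\rho$. For a sample $\mathbf z=\{(x_k,y_k)\}_{k=1}^m$ drawn independently from $\rho$, put

$$\mathcal E(f)=\int (f(x)-y)^2d\rho,\qquad \mathcal E_{\mathbf z}(f)=\frac1m\sum_{k=1}^m(f(x_k)-y_k)^2 .$$

The error of $f$ is $\|f-f_\rho\|_\rho^2=\mathcal E(f)-\mathcal E(f_\rho)$, where $\|\cdot\|_\rho$ is the norm of $L^2_{\rho_X}$.

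Let $\{K_\sigma\}_{\sigma\in\Sigma}$ be Mercer kernels with $K_\sigma(x,x)\le1$ and reproducing kernel Hilbert spaces $\mathcal H_{K_\sigma}$. The *multi-kernel scheme* is

$$\min_{\sigma\in\Sigma}\ \min_{f\in\mathcal H_{K_\sigma}}\big\{\mathcal E_{\mathbf z}(f)+\lambda\|f\|_{K_\sigma}^2\big\}.\tag{1.1}$$

Write $B$ for the union of the unit balls of these spaces, and $\mathcal N(\eta)$ for the least number of closed balls of radius $\eta$ in $C(X)$ that cover $B$.

**Definition 1.** *The kernel set has complexity exponent $s>0$ if*

$$\log\mathcal N(\eta)\le C_0\eta^{-s},\qquad\forall\eta>0.\tag{1.2}$$

For one kernel and $f_\rho\in B$, Wu, Ying and Zhou [19] obtained the rate $m^{-\zeta}$ for every $\zeta<1/(1+s)$, which is close to $1/m$ when $s$ is small. They observed that their analysis carries over to (1.1). The optimal rate under (1.2) is $m^{-2/(2+s)}$; see [4, 20].

With one kernel the scheme is a convex program, but the minimization over $\sigma$ destroys convexity. There are two standard remedies. One is to use a convex relaxation, for instance by passing to the convex hull of the kernels [12, 16]. The other is to solve finitely many convex programs and choose among them by validation. We ask whether these remedies, in any form or combination, can keep the fast rates.

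**Definition 2.** *A convex penalty is a map $\Omega$ from the real functions on $X$ to $\mathbb R\cup\{+\infty\}$ whose sublevel sets are convex. Its regularization path $\mathcal P_{\mathbf z}(\Omega)$ is the set of all $f$ with $\Omega(f)<\infty$ that minimize $\mathcal E_{\mathbf z}$ over $\{g:\Omega(g)\le\Omega(f)\}$.*

The path contains all minimizers of $\mathcal E_{\mathbf z}+\lambda\Omega$ for all $\lambda>0$, and all minimizers of $\mathcal E_{\mathbf z}$ under constraints $\Omega\le t$. We assume no symmetry, homogeneity, continuity or computability. A penalty may depend on $m$ and on the whole kernel set.

Our main result is the following lower bound.

**Theorem 1.** *Let $0<s<2$. There are a set of $C^\infty$ Mercer kernels on $[0,1]$ satisfying (1.2) and a constant $m_s$ with the following property. Let $m\ge m_s$ and $\log(2L)\le m^{s/(2+s)}(\log m)^{-8}$. For any convex penalties $\Omega_1,\dots,\Omega_L$ there is a distribution $\rho$ with $f_\rho\in B$ such that, with probability at least $1/2$,*

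$$\|f-f_\rho\|_\rho^2\ \ge\ (\log m)^{-7/s}\,m^{-1/2}(\log 2L)^{-\frac{2-s}{2s}},\qquad\forall f\in\bigcup_{l=1}^L\mathcal P_{\mathbf z}(\Omega_l).\tag{1.3}$$

Since (1.3) holds along all the paths at once, it applies to every rule for choosing $l$ and $\lambda$, including rules that know $\rho$. It is sharp apart from the power of $\log m$.

**Theorem 2.** *Assume (1.2) with $0<s<2$. For all $m,L\ge1$ there are $L$ convex penalties, and a rule selecting $f_{\mathbf z}$ on their paths from the sample alone, such that for every $\rho$ with $f_\rho\in B$ and every $0<\delta<1$, with confidence $1-\delta$,*

$$\|f_{\mathbf z}-f_\rho\|_\rho^2\le\widetilde C\log\Big(\frac2\delta\Big)\max\Big\{m^{-1/2}(\log 2L)^{-\frac{2-s}{2s}},\ m^{-\frac2{2+s}}\Big\}.$$

*The constant $\widetilde C$ depends only on $C_0$ and $s$.*

The optimal rate therefore requires $\log L$ to be of order $m^{s/(2+s)}$, up to logarithmic factors. This is the logarithmic size of the net used by exhaustive search. At the other extreme, the exponent $1/2$ persists for kernel sets that satisfy (1.2) with every $s>0$.

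**Proposition 1.1.** *There is a set of $C^\infty$ Mercer kernels on $[0,1]$, with $\log\mathcal N(\eta)\le C(\log(2/\eta))^9$ for $0<\eta<1$, that has the following property. Fix $p,\gamma>0$ and let $m$ be large. For any $m^p$ or fewer convex penalties there is a $\rho$ with $f_\rho\in B$ such that, with probability at least $1/2$, every function on their paths has error at least $m^{-1/2-\gamma}$.*

On this kernel set, least squares over an $m^{-1/2}$-net has error $O((\log m)^9/m)$.

The lower bounds start from an elementary inequality. Let $\langle\cdot,\cdot\rangle_{\mathbf x}$ and $\|\cdot\|_{\mathbf x}$ be the inner product and norm given by averaging over the $m$ sample points. Put $\xi_k=y_k-f_\rho(x_k)$ and

$$\Xi=\sup\{\langle\xi,e\rangle_{\mathbf x}:\ e:X\to\mathbb R,\ \|e\|_{\mathbf x}\le1\}.$$

**Proposition 1.2.** *Let $f\in\mathcal P_{\mathbf z}(\Omega)$ and $\Omega(\widetilde f)\le\Omega(f)$. For any function $u$, with $\Delta=\|f-f_\rho\|_{\mathbf x}+\|\widetilde f-f_\rho-u\|_{\mathbf x}$,*

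$$\langle\xi,u\rangle_{\mathbf x}\le\Delta\,(\Xi+\|u\|_{\mathbf x}+\Delta).\tag{1.4}$$

**Proof.** Put $e_0=f-f_\rho$ and $e=\widetilde f-f_\rho-u$. The segment from $f$ to $\widetilde f$ lies in $\{\Omega\le\Omega(f)\}$, so the derivative of $\mathcal E_{\mathbf z}$ along it is nonnegative at $f$. That is, $\langle\xi-e_0,u+e-e_0\rangle_{\mathbf x}\le0$. Both $\|e_0\|_{\mathbf x}$ and $\|e-e_0\|_{\mathbf x}$ are at most $\Delta$, and (1.4) follows. □

A penalty orders regression problems by the level at which its sublevel sets first come near the regression function. If many neighbors of a problem precede it, convex combinations of their approximants correlate with the noise, and (1.4) forces a large error. We construct a family in which, for every ordering, this happens to all but an exponentially small fraction of the problems. The marginal varies with the problem, so that a difference between two functions can become invisible over a sequence of small changes.

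Sections 2 and 3 prove the statement about orderings. Section 4 turns it into an error bound, and Section 5 proves the results above. Earlier work is discussed in Section 6.

## §2. Large Sets in a Product Space

In Sections 2–4, $m$ exceeds a sufficiently large absolute constant, $J=\lceil\log_2m\rceil$, and $D,n$ are positive integers with $Dn\le m$.

Let $S=\{1,\dots,J\}\times\{-n,\dots,n\}$. We call $j$ the *level* and $a$ the *symbol* of $(j,a)\in S$. Define a probability measure on $S$ by

$$\mu_1(j,0)=\frac1{2J},\qquad\mu_1(j,a)=\frac1{4nJ}\quad(a\ne0).$$

A *state* is a point $v=(j_d,a_d)_{d=1}^D$ of $V=S^D$. We give $V$ the measure $\mu=\mu_1^D$.

Define a Markov kernel $W$ on $S$ as follows. With probability $1/4$ the level decreases by one, unless it is $1$, in which case nothing changes. With probability $1/4$ the level increases by one, unless it is $J$, in which case the symbol is redrawn from its marginal law. Otherwise nothing changes. This kernel is reversible for $\mu_1$. Put $T=W^{\otimes D}$, and call $v,v'$ *adjacent* if $T(v,v')>0$. Adjacency is symmetric.

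**Lemma 2.1.** *On the functions of mean zero in $L^2(\mu_1)$, the norm of $W$ is at most $1-1/(4J^2)$.*

**Proof.** For $\phi:S\to\mathbb R$, let $\bar\phi=\mathbf E_a\phi(J,a)$ and

$$Q=\mathbf E_a\Big[\sum_{j<J}(\phi(j,a)-\phi(j+1,a))^2+(\phi(J,a)-\bar\phi)^2\Big].$$

Then $\langle\phi,(I-W)\phi\rangle=Q/(4J)$. Telescoping $\phi(j,a)-\bar\phi$ and applying the Cauchy–Schwarz inequality gives $\operatorname{Var}\phi\le JQ$. So the spectral gap is at least $1/(4J^2)$. Also $W$ is positive semidefinite, because $W(x,x)\ge1/2$ for all $x\in S$. □

We use the orthogonal decomposition $F=\sum_{I\subset\{1,\dots,D\}}F_I$ in $L^2(\mu)$, where $F_I$ depends only on the coordinates in $I$ and has mean zero in each of them [17, Chapter 8]. The operator $T$ respects this decomposition, and Lemma 2.1 gives

$$\|TF_I\|_\mu^2\le e^{-|I|/(2J^2)}\|F_I\|_\mu^2.\tag{2.1}$$

With $\operatorname{Var}_d$ denoting variance in the $d$th coordinate, the *total influence* of $F$ is

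$$\mathcal I(F)=\sum_d\mathbf E\operatorname{Var}_d(F)=\sum_I|I|\,\|F_I\|_\mu^2 .$$

The next lemma follows standard arguments about noise operators.

**Lemma 2.2.** *(a) If $0\le F\le1$ and $k\ge1$ is an integer, then*

$$\|TF\|_\mu^2\le e^{-k/(2J^2)}\,\mathbf EF+m^{2k}(\mathbf EF)^2 .$$

*(b) If $A\subset V$ is nonempty and $g=T1_A$, then $\mathcal I(g)\le2J^2\log(1/\mu(A))\,\|g\|_\mu^2$.*

**Proof.** (a) By (2.1), the components with $|I|>k$ contribute at most the first term. Every atom of $\mu_1$ has mass at least $1/(4nJ)$, so $\mathbf E[F|v_I]\le(4nJ)^{|I|}\mathbf EF$. Hence

$$\|F_I\|_\mu^2\le\|\mathbf E[F|v_I]\|_\mu^2\le(4nJ)^{|I|}(\mathbf EF)^2 .$$

Summing over $|I|\le k$ gives at most $(8nJD)^k(\mathbf EF)^2\le m^{2k}(\mathbf EF)^2$.

(b) Apply Jensen's inequality with the weights $\|g_I\|_\mu^2/\|g\|_\mu^2$, and then (2.1):

$$\exp\Big(\frac{\mathcal I(g)}{2J^2\|g\|_\mu^2}\Big)\le\frac{\sum_Ie^{|I|/(2J^2)}\|g_I\|_\mu^2}{\|g\|_\mu^2}\le\frac{\mu(A)}{\|g\|_\mu^2}.$$

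Finally, $\|g\|_\mu\ge\mathbf Eg=\mu(A)$. □

We deduce that any large ordered set has an early part and a late part with many common neighbors.

**Proposition 2.1.** *Let $\preceq$ be a total preorder on $V$, and let $\mu(A)\ge e^{-\tau}$ with $\tau\ge1$. There are $A_-,A_+\subset A$ such that $v'\preceq v$ for all $v'\in A_-$ and $v\in A_+$, and such that the set $A_*$ of states having an adjacent state in each of $A_-$ and $A_+$ satisfies*

$$\mu(A_*)\ge\exp(-30J^3\tau).$$

**Proof.** Put $k=\lceil2J^2(\tau+\log4)\rceil\le6J^2\tau$ and $q=4m^{2k}$. List $A$ in increasing order and cut its mass into $q$ consecutive equal pieces, dividing atoms when necessary. This gives $1_A=F_1+\dots+F_q$ with $0\le F_i\le1$ and $\mathbf EF_i=\mu(A)/q$. For $i<i'$, every point of the support of $F_i$ is $\preceq$ every point of the support of $F_{i'}$.

By Lemma 2.2(a), $\sum_i\|TF_i\|_\mu^2\le\mu(A)^2/2$. On the other hand, $\|\sum_iTF_i\|_\mu^2\ge\mu(A)^2$. So for some $i<i'$,

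$$\langle TF_i,TF_{i'}\rangle_\mu\ge\frac{\mu(A)^2}{2q^2}.$$

Let $A_-$ and $A_+$ be the supports of $F_i$ and $F_{i'}$. The product $TF_i\cdot TF_{i'}$ is at most $1$ and vanishes outside $A_*$. Therefore

$$\log(1/\mu(A_*))\le2\tau+\log32+4k\log m\le30J^3\tau.\qquad\square$$

## §3. Enclosing a State by a Circulation

We now make precise what it means for a state to be surrounded by others.

**Definition 3.** *A state $v=(j_d,a_d)$ is enclosed by $P\subset V$ if there is a random vector $b\in\{-n,\dots,n\}^D$ with the following properties.*

1. *For all $d$ and $1\le i\le n$,*
$$\operatorname{Prob}\{b_d=i\mid b_1,\dots,b_{d-1}\}=\operatorname{Prob}\{b_d=-i\mid b_1,\dots,b_{d-1}\}\le\frac1{2n}.$$
2. *The expected number of nonzero coordinates of $b$ is at least $D/(8J)$.*
3. *We have $b_d=0$ unless $j_d\le3$ and $a_d=0$.*
4. *For each possible value of $b$ there is $v'=(j_d',a_d')\in P$ such that $|j_d'-j_d|\le5$ for all $d$, and $a_d'=a_d+b_d$ whenever $j_d\le J-5$.*

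Call a move $(1,0)\to(1,a)$ with $a\ne0$ a *birth* of $a$. The vector $b$ will record births. Births alone cannot preserve a probability measure, so we complete them to cycles using moves of $W$.

**Lemma 3.1.** *Let $g\ge0$ be a nonzero function on $V$, and let $\nu=g^2\mu/\|g\|_\mu^2$. For each $d$ there is a Markov kernel that preserves $\nu$ and changes only coordinate $d$, by a birth or by a move possible under $W$. From any state, births of $i$ and of $-i$ have the same probability, which is at most $1/(2n)$. If the initial state has law $\nu$, the probability of a birth is at least*

$$\frac1{2J}\Big(\frac12-5J\,\frac{\mathbf E\operatorname{Var}_d(g)}{\|g\|_\mu^2}\Big).\tag{3.1}$$

**Proof.** Fix the other coordinates and regard $g$ as a function on $S$. Give $x\in S$ the mass $g(x)^2\mu_1(x)$. For $1\le i\le n$, let

$$S_i=\{1,\dots,J\}\times\{0,i,-i\},\qquad c_i=\min_{S_i}g^2 .$$

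For each $a\ne0$, send a flow of size $c_{|a|}/(4nJ)$ around the cycle

$$(1,0)\to(1,a)\to(2,a)\to\dots\to(J,a)\to(J,0)\to(J-1,0)\to\dots\to(1,0).$$

The outflow from $(j,a)$ with $a\neq0$ is at most $g(j,a)^2/(4nJ)$. The outflow from $(j,0)$ is at most $g(j,0)^2/(2J)$. In both cases it does not exceed the mass. We may therefore move along each edge with probability equal to its flow divided by the mass of its starting point, and otherwise stay. At points of mass zero we stay. Inflow equals outflow at every point, so $\nu$ is preserved.

A birth of $a$ from $(1,0)$ has probability $c_{|a|}/(2n\,g(1,0)^2)\le1/(2n)$. All other edges of the cycles are moves of $W$.

The total flow through births is $\bar c/(2J)$, where $\bar c=\frac1n\sum_ic_i$. Let $\bar g$ be the $\mu_1$-mean of $g$. Applying $\bar g^2\le2g(x)^2+2(g(x)-\bar g)^2$ at a minimum point of $g$ on $S_i$ gives

$$c_i\ge\frac{\bar g^2}2-\sum_{x\in S_i}(g(x)-\bar g)^2 .$$

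Averaging over $i$, we get

$$\bar c\ge\frac{\bar g^2}2-4J\operatorname{Var}_d(g)\ge\frac12\int g^2d\mu_1-5J\operatorname{Var}_d(g).$$

Integrate over the other coordinates and divide by $2J\|g\|_\mu^2$ to obtain (3.1). □

**Proposition 3.1.** *Let $\tau\ge1$ and $D\ge1200J^6\tau$. For every total preorder $\preceq$ on $V$, the states $v$ that are not enclosed by $\{v':v'\preceq v\}$ form a set of measure less than $e^{-\tau}$.*

**Proof.** Suppose that this set $A$ has measure at least $e^{-\tau}$. Take $A_-,A_+,A_*$ from Proposition 2.1, and put $g=T1_{A_*}$. By Lemma 2.2(b),

$$\mathcal I(g)\le60J^5\tau\|g\|_\mu^2\le\frac D{20J}\|g\|_\mu^2 .$$

Start from a state with law $\nu$, and apply the kernels of Lemma 3.1 once each, in the order $d=1,\dots,D$. Every intermediate state has law $\nu$. By (3.1), the expected number of births is at least

$$\frac1{2J}\Big(\frac D2-\frac D4\Big)=\frac D{8J}.$$

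Fix an initial state $v^0$ in the support of $\nu$ for which the conditional expectation is at least this large. For the process started at $v^0$, let $b_d$ be the symbol born in coordinate $d$, and let $b_d=0$ if there is no birth. Then properties 1 and 2 of Definition 3 hold.

Every state in the support of $\nu$ is adjacent to a state of $A_*$. It is therefore within two adjacency steps of $A_+$ and within two steps of $A_-$. Choose $v\in A_+$ within two steps of $v^0$. A birth in coordinate $d$ requires $v^0_d=(1,0)$. In that case $j_d\le3$ and $a_d=0$, which is property 3.

Each possible final state lies in the support of $\nu$, so it is within two steps of some $v'\in A_-$. In each coordinate we pass from $v$ to $v'$ in five moves, and the level changes by at most five. If $j_d\le J-5$, these moves cannot both reach level $J$ and redraw the symbol. The symbol then changes only through the birth recorded in $b_d$. This is property 4, with $P=A_-$.

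Since $v'\preceq v$ for all $v'\in A_-$, this contradicts $v\in A$. □

## §4. Error Bounds for Block Dictionaries

In this section we attach a regression problem to each state.

Choose disjoint sets $X_1,\dots,X_D\subset X$ of $n$ points each, and $D$ further points $p_1,\dots,p_D$. Let $X_*$ be the set of all these points. For each $d$, let $h_{d,1},\dots,h_{d,n}$ be functions on $X_*$ that vanish outside $X_d$ and are orthonormal for the uniform probability measure on $X_d$. Put $h_{d,0}=0$ and $h_{d,-i}=-h_{d,i}$. Suppose that $r>0$ satisfies

$$r\le J^{-2},\qquad r|h_{d,i}|\le\frac12,\qquad\frac r2\sqrt{\frac mD}\le n\le r\sqrt{\frac mD}.\tag{4.1}$$

For $a\in\{-n,\dots,n\}^D$, put $f_a=r\sum_dh_{d,a_d}$. For a state $v$ with symbols $a$, write $f_v=f_a$. Define

$$R=r\sqrt{\frac Dm},\qquad c_0=10^{-9},\qquad\epsilon^2=\frac{c_0R}{J^2},\qquad w_0=\frac{\epsilon^2}{r^2},\qquad w(j)=\max\{2^{1-j},w_0\}.$$

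It follows from (4.1) that

$$R\le\frac{r^2}n\le2R,\qquad Dn\le mR\le m,\qquad n\le\sqrt m.\tag{4.2}$$

In particular, $1\ge w_0\ge c_0/(2\sqrt mJ^2)\ge2^{1-J}$ for large $m$.

The distribution $\rho_v$ is defined as follows. Its marginal gives mass $w(j_d)/(2Dn)$ to each point of $X_d$, and mass $(1-w(j_d)/2)/D$ to $p_d$. The output is $y=f_v(x)+\xi$, where $\xi=\pm1/2$ with equal probabilities, independently of $x$. We write $\|\cdot\|_v$ for $\|\cdot\|_{\rho_v}$.

Let $m_d$ be the number of sample points in $X_d\cup\{p_d\}$. The law of $(m_1,\dots,m_D)$ does not depend on $v$.

**Theorem 3.** *Assume (4.1) and $D\ge1200J^6\log(10L)$. Let $\Omega_1,\dots,\Omega_L$ be convex penalties, which may depend on $(m_1,\dots,m_D)$. Draw $v$ from $\mu$, and then $\mathbf z$ from $\rho_v^m$. With probability at least $3/5$,*

$$\|f-f_v\|_v^2>\frac{c_0\,r}{J^2}\sqrt{\frac Dm},\qquad\forall f\in\bigcup_{l=1}^L\mathcal P_{\mathbf z}(\Omega_l).$$

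*In particular, the same probability bound holds for some fixed $v$.*

Call the inputs $\mathbf x$ *regular* for $v$ if the frequency of every point of $X_*$ is within a factor two of its mass. Then $\frac12\|f\|_v^2\le\|f\|_{\mathbf x}^2\le2\|f\|_v^2$ for all $f$. We first show that an enclosure correlates with the noise.

**Lemma 4.1.** *Let $v$ be enclosed by a set $P$, with random vector $b$. Let $U$ consist of the convex combinations $u$ of the possible functions $f_b$ that satisfy $\|u\|_v^2\le R$. For regular $\mathbf x$,*

$$\operatorname{Prob}\Big\{\sup_{u\in U}\langle\xi,u\rangle_{\mathbf x}<\frac R{200J}\ \Big|\ \mathbf x\Big\}\le C\exp\Big(-\frac D{CJ^2}\Big),$$

*where $C$ is an absolute constant.*

**Proof.** Fix $\mathbf x$ and put $Z_{d,i}=\langle\xi,h_{d,i}\rangle_{\mathbf x}$. We couple $b$ with the noise one coordinate at a time. Given $b_1,\dots,b_{d-1}$, draw $i=|b_d|$ from its conditional law, using fresh randomness. If $i\ne0$, give $b_d$ the sign of $Z_{d,i}$, breaking ties with a fair coin. The noise on $X_d$ is symmetric and independent of $(b_1,\dots,b_{d-1},|b_d|)$. By property 1 of Definition 3, the vector so generated has the prescribed law.

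Let $u_\xi=\mathbf E[f_b|\xi]$. Since $\operatorname{Prob}\{|b_d|=i\mid\xi\}\le1/n$, the coefficient of each $h_{d,i}$ in $u_\xi$ has modulus at most $r/n$. By orthonormality, $\|u_\xi\|_v^2\le r^2/(2n)\le R$. Hence $u_\xi\in U$.

If $b_d$ can be nonzero, then $w(j_d)\ge1/4$, so $\|h_{d,i}\|_{\mathbf x}^2\ge1/(16D)$. Khintchine's inequality, with constant $1/\sqrt2$, gives

$$\mathbf E|Z_{d,i}|\ge\frac{\|h_{d,i}\|_{\mathbf x}}{2\sqrt{2m}}\ge\frac1{12\sqrt{Dm}}.$$

So $G=\sup_{u\in U}\langle\xi,u\rangle_{\mathbf x}$ satisfies

$$\mathbf EG\ge\mathbf E\langle\xi,f_b\rangle_{\mathbf x}=r\sum_d\sum_{i=1}^n\operatorname{Prob}\{|b_d|=i\}\,\mathbf E|Z_{d,i}|\ge\frac R{96J}.$$

Talagrand's inequality states that a convex $\Lambda$-Lipschitz function of independent random signs deviates from its mean by more than $t$ with probability at most $C\exp(-t^2/(C\Lambda^2))$; see [14, Corollary 4.10 and Proposition 1.8]. As a function of the signs $2\xi_k$, our $G$ is convex with $\Lambda^2\le R/(2m)$. Take $t=R/(200J)$ and use $mR\ge D$. □

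**Proof of Theorem 3.** For each $l$ and $v$, let

$$H_l(v)=\{t\in\mathbb R:\ \text{some }f\text{ has }\Omega_l(f)\le t\text{ and }\|f-f_v\|_v\le\epsilon\}.$$

These subsets of $\mathbb R$ are closed upward, so they are totally ordered by inclusion. Define $v'\preceq_lv$ to mean $H_l(v')\supset H_l(v)$. We exclude four events, each of probability at most $1/10$.

(i) For some $l$, the state $v$ is not enclosed by $\{v':v'\preceq_lv\}$. The penalties are independent of $v$, so Proposition 3.1 applies with $\tau=\log(10L)$. Outside this event, fix an enclosure for each $l$, and let $U_l$ be the corresponding set in Lemma 4.1.

(ii) The inputs are not regular. By (4.2), each of the at most $2m$ points of $X_*$ has expected count at least

$$\frac{mw_0}{2Dn}\ge\frac{c_0}{2r^2J^2}\ge\frac{c_0J^2}2 .$$

Chernoff's bound makes the probability at most $4m\exp(-c_0J^2/16)$, which tends to zero.

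(iii) $\Xi^2>5R$. Given $\mathbf x$, the mean of $\Xi^2$ is the number of distinct inputs divided by $4m$. This is at most $2Dn/(4m)\le R/2$, and Markov's inequality applies.

(iv) Neither (i) nor (ii) occurs, but $\sup_{u\in U_l}\langle\xi,u\rangle_{\mathbf x}<R/(200J)$ for some $l$. The noise is independent of $(v,\mathbf x)$. By Lemma 4.1 and the assumption on $D$, each $l$ contributes at most $1/(10L)$.

Assume that none of these events occurs, and that some $f\in\mathcal P_{\mathbf z}(\Omega_l)$ has $\|f-f_v\|_v\le\epsilon$. Then $t=\Omega_l(f)$ belongs to $H_l(v)$.

For a possible value of $b$ in the $l$th enclosure, let $v'\preceq_lv$ be as in property 4. Since $t\in H_l(v')$, there is $f^{(b)}$ with $\Omega_l(f^{(b)})\le t$ and $\|f^{(b)}-f_{v'}\|_{v'}\le\epsilon$.

The levels of $v$ and $v'$ differ by at most five, so $\|\cdot\|_v^2\le32\|\cdot\|_{v'}^2$. By properties 3 and 4, $f_{v'}=f_v+f_b$ except on blocks with $j_d\ge J-4$. On those blocks $b_d=0$ and $w(j_d)\le16w_0$. Hence

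$$\|f_{v'}-f_v-f_b\|_v^2\le8w_0\cdot4r^2=32\epsilon^2 .$$

Together these bounds give $\|f^{(b)}-f_v-f_b\|_v\le2\sqrt{32}\,\epsilon\le12\epsilon$.

Taking convex combinations, we obtain for each $u\in U_l$ a function $\widetilde f$ with $\Omega_l(\widetilde f)\le\Omega_l(f)$ and $\|\widetilde f-f_v-u\|_v\le12\epsilon$. Proposition 1.2 applies with $\Delta\le13\sqrt2\,\epsilon\le19\epsilon$, and yields

$$\langle\xi,u\rangle_{\mathbf x}\le19\epsilon\big(\sqrt{5R}+\sqrt{2R}+19\epsilon\big)\le76\epsilon\sqrt R\le\frac R{400J},\qquad\forall u\in U_l.$$

This contradicts the exclusion of (iv). □

## §5. Lower and Upper Estimates for Kernel Sets

We first collect the block dictionaries into one kernel set that does not depend on $m$ or $L$.

For each $D\ge1$ and each power of two $n$, fix a set $X_*\subset[0,1]$ as in Section 4. Let $h_{d,1},\dots,h_{d,n}$ be the rows of a Hadamard matrix, so that they take the values $\pm1$ on $X_d$. Extend them to $[0,1]$ by $C^\infty$ bumps of height one, with disjoint supports, around the points of $X_*$. Then each $\phi_a=\sum_dh_{d,a_d}$ is bounded by one. Given a decreasing function $\psi>0$ with $\psi(1)\le1$, consider all the kernels

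$$K_{D,n,a}(x,x')=\psi\big(D\log(2n+1)\big)^2\phi_a(x)\phi_a(x').\tag{5.1}$$

The unit ball of such a kernel is the segment $\{c\phi_a:|c|\le\psi(D\log(2n+1))\}$.

**Lemma 5.1.** *If $\eta=\psi(t)<1$, the kernels (5.1) satisfy $\log\mathcal N(\eta)\le3t+\log(3/\eta)$.*

**Proof.** Segments with $D\log(2n+1)\ge t$ lie within $\eta$ of zero. There are at most $te^t$ other pairs $(D,n)$, each contributing at most $e^t$ segments. Each segment is covered by at most $2/\eta$ balls. Thus $\mathcal N(\eta)\le1+2te^{2t}/\eta\le3e^{3t}/\eta$. □

**Proof of Theorem 1.** Take $\psi(t)=t^{-1/s}$. Then (1.2) follows from Lemma 5.1, since $\mathcal N(\eta)=1$ for $\eta\ge1$. Put

$$D=\lceil1200J^6\log(10L)\rceil,\qquad r=\psi(DJ).\tag{5.2}$$

As $s<2$, we have $r\le D^{-1/2}\le J^{-3}$. For large $m$ the restriction on $L$ gives $DJ\le m^{s/(2+s)}$, and hence $r\sqrt{m/D}\ge1$. So some power of two $n$ satisfies (4.1). Since $\log(2n+1)\le J$, all the functions $f_v$ belong to $B$.

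Theorem 3 gives a fixed $v$ for which, with probability at least $3/5$, the error on all paths exceeds

$$c_0J^{-2-1/s}D^{1/2-1/s}m^{-1/2}\ge c_sJ^{1-7/s}(\log2L)^{1/2-1/s}m^{-1/2},$$

where $c_s>0$ depends only on $s$. This implies (1.3) for large $m$. □

**Proof of Proposition 1.1.** Take $\psi(t)=\exp(-t^{1/9})$. Lemma 5.1 gives the bound on the covering number. Define $D$ and $r$ by (5.2). Then $J^7\le DJ\le C_pJ^8$, so $r\le J^{-2}$ for large $m$, while $r=m^{-o(1)}$. Choose $n$ as above and apply Theorem 3. □

For the upper bound we split $B$ into small cells and take the convex hull of each. Minimizing separately over the cells of a cover is an idea from [18]. The probability inequalities below can be found in [3].

**Proof of Theorem 2.** Here $C$ denotes constants depending only on $C_0$ and $s$. Put

$$\eta=\max\Big\{\Big(\frac{2C_0}{\log(L+1)}\Big)^{1/s},\ m^{-\frac1{2+s}}\Big\}.$$

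The integer $N=\mathcal N(\eta)$ is at most $\sqrt{L+1}$, so $N\le L$. Write $B=B_1\cup\dots\cup B_N$ with nonempty sets of diameter at most $2\eta$ in $C(X)$, and choose $g_l\in B_l$. The closed convex hull $\widehat B_l$ of $B_l$ is compact. Let $\Omega_l$ be zero on $\widehat B_l$ and $+\infty$ elsewhere, repeating penalties if $N<L$. Let $f_{\mathbf z}$ minimize $\mathcal E_{\mathbf z}$ over $\bigcup_l\widehat B_l$.

Put $\Gamma(f)=\mathcal E(f)-\mathcal E_{\mathbf z}(f)$ and $Y_l=\sup_{f\in\widehat B_l}(\Gamma(f)-\Gamma(g_l))$. By symmetrization and contraction, $\mathbf EY_l$ is at most a constant times the Rademacher average of $\widehat B_l-g_l$. This equals the Rademacher average of $B_l-g_l$, so Dudley's bound gives

$$\mathbf EY_l\le\frac C{\sqrt m}\int_0^{2\eta}t^{-s/2}dt\le\frac{C\eta^{1-s/2}}{\sqrt m}.$$

Changing one sample point changes $Y_l$ by at most $16\eta/m$. Also, $(g_l(x)-y)^2-(f_\rho(x)-y)^2$ is bounded by $4$ and has second moment at most $16\|g_l-f_\rho\|_\rho^2$. Let $\beta=\log(2N/\delta)$. By the inequalities of McDiarmid and Bernstein, with confidence $1-\delta$ we have, for all $l$,

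$$Y_l\le\frac{C\eta^{1-s/2}}{\sqrt m}+C\eta\sqrt{\frac\beta m},\qquad\Gamma(g_l)-\Gamma(f_\rho)\le C\|g_l-f_\rho\|_\rho\sqrt{\frac\beta m}+\frac{C\beta}m .$$

Since $f_\rho\in B$, we have $\mathcal E_{\mathbf z}(f_{\mathbf z})\le\mathcal E_{\mathbf z}(f_\rho)$. Therefore $\|f_{\mathbf z}-f_\rho\|_\rho^2\le\Gamma(f_{\mathbf z})-\Gamma(f_\rho)$. Choose $l$ with $f_{\mathbf z}\in\widehat B_l$, and use $\|g_l-f_\rho\|_\rho\le2\eta+\|f_{\mathbf z}-f_\rho\|_\rho$. Solving the resulting quadratic inequality gives

$$\|f_{\mathbf z}-f_\rho\|_\rho^2\le C\Big(\frac{\eta^{1-s/2}}{\sqrt m}+\eta\sqrt{\frac\beta m}+\frac\beta m\Big).$$

Now $\beta\le C\eta^{-s}\log(2/\delta)$, and the choice of $\eta$ ensures $\eta^{-s}/m\le\eta^{1-s/2}/\sqrt m$. The error is thus at most $C\log(2/\delta)\,\eta^{1-s/2}/\sqrt m$, which is the stated bound. □

## §6. Learning Rates and Comparisons

Theorems 1 and 2 determine how many penalties a given rate requires.

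**Corollary 6.1.** *Let $0<s<2$, $\frac12<\zeta\le\frac2{2+s}$ and $\alpha=(2\zeta-1)s/(2-s)$. Under (1.2), $\lceil\exp(m^\alpha)\rceil$ convex penalties suffice for the rate $O(m^{-\zeta})$. Conversely, take the kernel set of Theorem 1. Suppose that an algorithm has its output on the paths of $L_m$ convex penalties, and has error at most $Cm^{-\zeta}$ with probability greater than $1/2$ whenever $f_\rho\in B$. Then $\log L_m\ge m^\alpha(\log m)^{-c}$ for large $m$, where $c$ depends only on $s$.*

**Proof.** The first statement is Theorem 2. For the second, either $\log(2L_m)>m^{s/(2+s)}(\log m)^{-8}$, which suffices because $\alpha\le s/(2+s)$, or the right side of (1.3) is at most $Cm^{-\zeta}$. □

Theorem 3 also applies to two familiar models. In both statements $m$ is large and $c>0$ is an absolute constant.

**Corollary 6.2.** *Let $1200J^6\log(10L)\le D\le m/J^4$. There are at most $m$ features, with values in $\{0,\pm1\}$, such that the following holds. For any $L$ convex penalties, which may depend on the empirical norms of the features, there is a $\rho$ whose regression function is a linear combination of at most $2D$ features and for which, with probability at least $1/2$, the error on all paths is at least $cJ^{-4}\sqrt{D/m}$.*

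**Proof.** Use Hadamard blocks with $r=J^{-2}$, and the features $1_{\{p_d\}}\pm h_{d,i}$. Their squared empirical norms are $m_d/m$, and each $h_{d,i}$ is half the difference of two features. Apply Theorem 3. □

Least squares over the at most $e^{DJ}$ functions $f_a$ has error $O(DJ/m)$ on these problems. So the gap between the slow and fast rates of sparse regression remains for arbitrary convex penalties applied to standardized features.

**Corollary 6.3.** *Let $1200J^6\log(10L)\le D\le m/J^{12}$. For any $L$ convex penalties there is a $\rho$ whose regression function is a step function on $[0,1]$ with at most $2D$ jumps and for which, with probability at least $1/2$, the error on all paths is at least $cJ^{-2}(D/m)^{2/3}$.*

**Proof.** Choose an integer $n$ with $\frac14\sqrt{m/D}\le n^{3/2}\le\frac12\sqrt{m/D}$, and put $r=1/(2\sqrt n)$. Let $h_{d,i}$ be $\sqrt n$ times the indicator of a short interval around the $i$th point of $X_d$. Then (4.1) holds, and $R\ge1/(8n^2)$. □

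The exponent $2/3$ is that of total variation regularization over all functions of bounded variation [15]. When the marginal is arbitrary, a short list of convex penalties cannot improve it by exploiting the small number of jumps.

We now relate these bounds to earlier work. Slow rates were established for the Lasso in [7, 8], and for least squares over the convex hull of a dictionary in [13]. The error for one given convex set or penalty was characterized in [1, 6].

The closest result is due to Zhang, Wainwright and Jordan [21]. They construct a design on which every coordinate-separable convex penalty, with its best $\lambda$, has error of order at least $m^{-1/2}$ for some $2$-sparse vector. Their penalties may depend on the whole design, so their theorem is not contained in Corollary 6.2. Our result removes separability, permits outputs outside the span of the features, and covers exponentially many penalties at once.

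Kelner, Koehler, Meka and Rohatgi [11] give lower bounds for the Lasso after a linear change of variables. Celentano and Montanari [5] treat a broad class of convex penalties for independent Gaussian designs in proportional dimensions, where the gap concerns the limiting value of the error. To our knowledge, neither a loss in the learning exponent for all fixed convex penalties nor its dependence on their number was known.

Finally, the search for correlated points in one large subset of a product space is studied in [9]. Proposition 3.1 is in that spirit. Its additional requirements are an ordering and a martingale condition, which come from Proposition 2.1 and Lemma 3.1.

## §7. Extensions: Projection, Large Exponents, and Sample Dependence

The first extension concerns the projection $\pi(f)=\max\{-1,\min\{f,1\}\}$, used in [19] to sharpen error bounds. It does not remove the need for exhaustive search.

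**Proposition 7.1.** *Under the assumptions of Theorem 1, suppose also that $\log(2L)\ge m^{s/(6-s)}$. Then (1.3) holds with $\|\pi(f)-f_\rho\|_\rho^2$ on the left.*

**Proof.** With the parameters (5.2), for large $m$,

$$r^2Dn\le r^3\sqrt{mD}=J^{-3/s}D^{1/2-3/s}\sqrt m<\frac18 .$$

So every point of $X_*$ has mass at least $w_0/(2Dn)>4\epsilon^2$. If $|f|>1$ at one of these points, then $|\pi(f)-f_v|\ge1/2$ there, and $\|\pi(f)-f_v\|_v^2>\epsilon^2$. Otherwise $\pi(f)=f$ on $X_*$, and Theorem 3 applies. □

For $s<2$ we have $s/(6-s)<s/(2+s)$, and a shorter list can always be lengthened. Hence the case $\zeta=2/(2+s)$ of Corollary 6.1 holds for projected outputs too. For short lists this argument gives the lower bound $m^{-(4-s)/(6-s)}$, up to logarithmic factors. We do not know whether projection can improve the exponent $1/2$ in that range.

The second extension concerns $s>2$, a case singled out in [19]. Here one convex penalty suffices. Minimize $\mathcal E_{\mathbf z}$ over the convex hull of a maximal $\eta$-separated subset of $B$. This subset has logarithmic size $O(\eta^{-s})$, so its Dudley integral is $O(\eta^{1-s/2})$. By symmetrization and contraction, the expected error is at most $\eta^2+C\eta^{1-s/2}/\sqrt m$. The choice $\eta=m^{-1/(2+s)}$ gives the optimal rate. Convexity thus costs nothing for $s>2$, and it costs a power of $m$ for $s<2$.

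The last point concerns the closing question of [19], whether data dependent quantities can be used in the multi-kernel setting. Our results show that substantial data dependence is necessary for fast convex schemes. A rule that selects its penalty using $k$ bits of information about the sample uses at most $2^k$ penalties. By Corollary 6.1, the optimal rate needs about $m^{s/(2+s)}$ bits, even with $\lambda$ tuned freely.

These are not computational lower bounds. They do not cover nonconvex optimization over a continuum of kernels, as in [10], or penalties with unrestricted dependence on the inputs. Indeed, on the problems of Section 4, an $\ell^1$ penalty in the basis $h_{d,i}$ with weights $\|h_{d,i}\|_{\mathbf x}$ attains the fast rate [2]. The proofs also use finitely supported marginals, and the best rate of fixed convex penalties for marginals with bounded densities remains open.
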